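# A short proof of the error bound for on-line quantization in nonlinear filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Feuer and Goodwin's error bound for the on-line quantized filter, with one constant corrected. The assumptions are theirs: Lipschitz state and measurement maps, additive Gaussian noises and a bounded Lipschitz test function. The proof uses one recursion and one telescoping sum. When the state map has Lipschitz ratio at least one, our bound implies the bound as they state it. For every ratio below one, an example shows that their stated bound can fail, so a correction is necessary.

## 1. Introduction

Consider the state space model

$$
X_k=F(X_{k-1})+W_k,\qquad Y_k=G(X_k)+V_k,\qquad k\ge1, \tag{1}
$$

with states in $\mathbb R^d$ and measurements in $\mathbb R^m$. The vectors $X_0\sim\mathcal N(0,Q_0)$, $W_k\sim\mathcal N(0,Q)$ and $V_k\sim\mathcal N(0,R)$ are mutually independent, and $R$ is positive definite. Given data $\mathcal Y_t=\{y_1,\dots,y_t\}$, the filtering problem asks for

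$$
\Pi_{y,t}f=\mathbb E\{f(X_t)\mid\mathcal Y_t\}.
$$

Quantization methods approximate this expectation by a sum over a finite grid. Pagès and Pham [2] compute the grids before any data arrive, and their error bounds were later refined by Pagès and Sagna [3]. Feuer and Goodwin [1] instead fit each grid to the current approximate posterior. Their main result [1, Theorem 3.2] bounds the filtering error by a weighted sum of quantization distortions.

The proof in [1], which is adapted from [2], is the only one we know. It splits the unnormalized error into two parts and passes to the normalized filter through a lemma quoted from [2]. It then solves one recursion for the difference of the likelihoods and another for the difference of the states, and substitutes the second into the first.

The proof below estimates neither difference and needs no normalization lemma. It follows a single quantity that is constant along the true trajectory. Along the quantized trajectory, this quantity changes at each step by at most a multiple of the rounding errors just made. These multiples give the constants of the theorem.

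The devices we use are known. Backward propagation of the test function is used for off-line quantization in [2]; see also [3, eq. (14)]. Telescoping over time and centring the test function at its filtered mean are standard in the analysis of particle filters [4, 5]. Our contribution is to combine them along each noise path, so that the constants of [1] come out directly.

Section 2 describes the filter, and Section 3 proves the bound. One coefficient stated in [1] contains an extra factor $[F]_{Lip}$, which the estimates there do not produce. Section 4 shows that this factor makes the statement false in general when $[F]_{Lip}<1$.

## 2. Quantization in nonlinear filtering

The data are fixed from now on, and $\mathbb E$ averages over $X_0,W_1,\dots,W_t$ only.

### 2.1. *The exact filter*

Let $p_v$ be the pdf of $V_k$, and let $K=(2\pi)^{-m/2}|R|^{-1/2}$ be its maximum. Put

$$
g_k(x)=\frac{p_v(y_k-G(x))}{K}\in(0,1],\qquad L_k=\prod_{j=1}^k g_j(X_j),\qquad L_0=1.
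$$

Bayes' rule reads

$$
\phi_t\,\Pi_{y,t}f=K^t\,\mathbb E\{L_tf(X_t)\},\qquad \phi_t=K^t\,\mathbb E\{L_t\}>0. \tag{2}
$$

### 2.2. *On-line quantization*

Let $q_w,q_0,q_1,\dots$ be Borel maps from $\mathbb R^d$ to finite grids $\Gamma_w,\Gamma_0,\Gamma_1,\dots$, and write $\widehat W_k=q_w(W_k)$. The algorithm of [1] starts from the law $\mu_0$ of $X_0$. Each step quantizes the current distribution, propagates it with the quantized noise, and reweights it by the new likelihood. Thus the probability measure $\mu_k$ is given, for bounded Borel $h$, by

$$
\int h\,d\mu_k\ \propto\ \int\mathbb E\big\{(g_kh)\big(F(q_{k-1}(x))+\widehat W_k\big)\big\}\,\mu_{k-1}(dx). \tag{3}
$$

The estimate is $\widetilde\Pi_{y,k}h=\int h\,d\mu_k$. In [1], $q_k$ is the projection onto a grid optimized for $\mu_k$. Since the data are fixed, this is a deterministic map. We do not use its optimality.

Following [1], define $\widetilde X_0=X_0$, $\widetilde L_0=1$ and

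$$
\widehat X_k=q_k(\widetilde X_k),\qquad \widetilde X_k=F(\widehat X_{k-1})+\widehat W_k,\qquad \widetilde L_k=\prod_{j=1}^k g_j(\widetilde X_j). \tag{4}
$$

Because $W_k$ is independent of the past, the functionals $h\mapsto\mathbb E\{\widetilde L_kh(\widetilde X_k)\}$ satisfy the recursion (3) with equality. They also start from $\mu_0$. Hence

$$
\widetilde\phi_k\,\widetilde\Pi_{y,k}h=K^k\,\mathbb E\{\widetilde L_kh(\widetilde X_k)\},\qquad \widetilde\phi_k=K^k\,\mathbb E\{\widetilde L_k\}>0. \tag{5}
$$

The rounding errors are

$$
\Delta_k=\widetilde X_k-\widehat X_k,\qquad \Delta_k^w=W_k-\widehat W_k.
$$

The law of $\Delta^w_k$ is the same for all $k$, so we write $\mathbb E\|\Delta^w\|_1$ for its mean norm.

## 3. Error analysis

We work under the assumption of [1].

**Assumption 1:** The maps $F$ and $G$ are Lipschitz, and $f:\mathbb R^d\to\mathbb R$ is bounded and Lipschitz.

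Lipschitz ratios $[\,\cdot\,]_{Lip}$ refer to $\|\cdot\|_1$, except that $[G]_{Lip}$ refers to the Euclidean norms.

**Remark 1:** The slope of $s\mapsto e^{-s^2/2}$ is at most $e^{-1/2}$ in absolute value, and $\|\cdot\|_2\le\|\cdot\|_1$. Taking $s=\|R^{-1/2}(y_k-G(x))\|_2$ gives

$$
[g_k]_{Lip}\le\frac{[p]_{Lip}}K,\qquad\text{where}\quad [p]_{Lip}=\frac{K\,[G]_{Lip}}{\sqrt{e\,\lambda_{\min}(R)}}.
$$

This is the constant written $[p(\cdot|\cdot)]_{Lip}$ in [1].

We abbreviate

$$
a=[F]_{Lip},\qquad b=\frac{2\|f\|_\infty[p]_{Lip}}{K},\qquad B_n=[f]_{Lip}\,a^n+b\,(1+a+\dots+a^n).
$$

The quotient $(a^n-1)/(a-1)$ is read as $n$ when $a=1$.

**Theorem 3.1:** *Under Assumption 1, for every $t\ge1$, all data $\mathcal Y_t$ and every choice of the quantizers,*

$$
\big|\Pi_{y,t}f-\widetilde\Pi_{y,t}f\big|\le\frac{K^t}{\max(\phi_t,\widetilde\phi_t)}\Big(D_t^*\,\mathbb E\|\Delta^w\|_1+\sum_{k=0}^{t-1}C_k^t\,\mathbb E\|\Delta_k\|_1\Big), \tag{6}
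$$

*where*

$$
C_k^t=aB_{t-k-1}=[f]_{Lip}\,a^{t-k}+b\,a\,\frac{a^{t-k}-1}{a-1},
$$

$$
D_t^*=\sum_{n=0}^{t-1}B_n=[f]_{Lip}\,\frac{a^t-1}{a-1}+b\sum_{k=1}^tk\,a^{t-k}.
$$

**Proof:** Let $c=\widetilde\Pi_{y,t}f$ if $\phi_t\ge\widetilde\phi_t$, and $c=\Pi_{y,t}f$ otherwise. Put $u_t=f-c$. As $c$ is an average of $f$, we have $|u_t|\le2\|f\|_\infty$. By (2) and (5),

$$
\begin{aligned}
K^t\,\mathbb E\{L_tu_t(X_t)-\widetilde L_tu_t(\widetilde X_t)\}
&=\phi_t(\Pi_{y,t}f-c)-\widetilde\phi_t(\widetilde\Pi_{y,t}f-c)\\
&=\max(\phi_t,\widetilde\phi_t)\,\big(\Pi_{y,t}f-\widetilde\Pi_{y,t}f\big).
\end{aligned} \tag{7}
$$

Fix a realization of $X_0,W_1,\dots,W_t$, and define

$$
u_{k-1}(x)=(g_ku_k)\big(F(x)+W_k\big),\qquad k=t,\dots,1.
$$

Since $0<g_k\le1$, every $u_k$ is bounded by $2\|f\|_\infty$. The rules for products and compositions therefore give

$$
[g_ku_k]_{Lip}\le[u_k]_{Lip}+b,\qquad [u_{k-1}]_{Lip}\le a\,[g_ku_k]_{Lip}.
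$$

Starting from $[u_t]_{Lip}=[f]_{Lip}$, we get $[g_ku_k]_{Lip}\le B_{t-k}$.

By construction, $L_ku_k(X_k)$ does not depend on $k$. Its quantized counterpart $S_k=\widetilde L_ku_k(\widetilde X_k)$ thus starts at $S_0=u_0(X_0)=L_tu_t(X_t)$. By (4), its increments are

$$
S_k-S_{k-1}=\widetilde L_{k-1}\Big[(g_ku_k)\big(F(\widehat X_{k-1})+\widehat W_k\big)-(g_ku_k)\big(F(\widetilde X_{k-1})+W_k\big)\Big].
$$

The two arguments are at distance at most $\|\Delta_k^w\|_1+a\|\Delta_{k-1}\|_1$. Summing over $k$ gives

$$
\big|L_tu_t(X_t)-\widetilde L_tu_t(\widetilde X_t)\big|\le\sum_{k=1}^tB_{t-k}\,\widetilde L_{k-1}\big(\|\Delta_k^w\|_1+a\|\Delta_{k-1}\|_1\big). \tag{8}
$$

Inserting (8) in (7) and using $\widetilde L_{k-1}\le1$ yields (6). $\square$

### 3.1. *Discussion*

The prefactor in (6) and the coefficients $C_k^t$ are exactly those of [1, eqs. (37), (38)]. The remaining coefficient is stated in [1, eq. (39)] as

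$$
D_t=[f]_{Lip}\,a\,\frac{a^t-1}{a-1}+b\sum_{k=1}^tk\,a^{t-k}=D_t^*+[f]_{Lip}(a^t-1). \tag{9}
$$

For $a\ge1$ we have $D_t^*\le D_t$, so Theorem 3.1 implies the theorem of [1] as stated. For $a<1$ the bound with $D_t$ can fail, as Section 4 shows. The extra factor $a$ appears to be a slip, since substituting equations (44) and (45) of [1] into its equation (42) also gives $D_t^*$.

The word "distortion" has two possible meanings here. In (6), as in the proof in [1], $\mathbb E\|\Delta_k\|_1$ is an expectation without likelihood weights. The algorithm, however, quantizes $\mu_k$, and the distortion it incurs in doing so is

$$
\delta_k=\int\|x-q_k(x)\|_1\,\mu_k(dx).
$$

Keeping the weights in (8) covers this meaning as well.

**Corollary 3.2:** *Under the hypotheses of Theorem 3.1,*

$$
\big|\Pi_{y,t}f-\widetilde\Pi_{y,t}f\big|\le\frac{1}{\max(\phi_t,\widetilde\phi_t)}\sum_{k=0}^{t-1}K^{t-k}\,\widetilde\phi_k\,B_{t-k-1}\big(\mathbb E\|\Delta^w\|_1+a\,\delta_k\big). \tag{10}
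$$

*In particular, (6) also holds with $\delta_k$ in place of $\mathbb E\|\Delta_k\|_1$.*

**Proof:** By (5), $\mu_k$ is the law of $\widetilde X_k$ reweighted by $\widetilde L_k$. Also, $W_{k+1}$ is independent of $\widetilde L_k$. Hence

$$
\mathbb E\big\{\widetilde L_k\big(\|\Delta_{k+1}^w\|_1+a\|\Delta_k\|_1\big)\big\}=K^{-k}\,\widetilde\phi_k\big(\mathbb E\|\Delta^w\|_1+a\,\delta_k\big).
$$

Now (7) and (8) give (10). The last assertion follows from $\widetilde\phi_k\le K^k$. $\square$

If the denominator in (10) is replaced by $\widetilde\phi_t$, the bound involves only the model constants and quantities available while the algorithm runs. Wang and Gorodetsky [6] give bounds of this computable kind for general approximate sequential Bayesian methods, in the total variation, Hellinger and Wasserstein distances.

## 4. Numerical example

We show that, for each $a\in[0,1)$, the bound (6) can fail if $D_t^*$ is replaced by $D_t$. Take $d=m=t=1$ and

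$$
X_1=aX_0+W_1,\qquad Y_1=V_1,\qquad y_1=0,
$$

with $Q=1$. Then $g_1\equiv1$, $b=0$ and $\phi_1=\widetilde\phi_1=K$.

Let $\Gamma_0=\{0\}$, the optimal one-point grid. Let $q_w$ be a nearest neighbour projection onto any finite grid $\Gamma_w$, for instance an optimal one, and put $\varepsilon=\mathbb E|\Delta^w|>0$. For $M>0$, choose

$$
f(x)=\min\big(\operatorname{dist}(x,\Gamma_w),M\big),\qquad [f]_{Lip}=1.
$$

Since $\widetilde X_1=\widehat W_1\in\Gamma_w$, we have $\widetilde\Pi_{y,1}f=0$. The error is therefore

$$
\mathbb E f(aX_0+W_1)\ \ge\ \mathbb E\min(|\Delta^w|,M)-a\,\mathbb E|X_0|. \tag{11}
$$

The bound (6) equals $\varepsilon+a\,\mathbb E|X_0|$, whereas the bound with $D_1$ equals $a\varepsilon+a\,\mathbb E|X_0|$.

Let $M\to\infty$ and $Q_0\to0$. The right side of (11) and the bound (6) both tend to $\varepsilon$, so (6) is asymptotically attained. The bound with $D_1$ tends to $a\varepsilon<\varepsilon$, so it fails for large $M$ and small $Q_0>0$.

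For instance, take $a=0.9$, $Q_0=10^{-4}$, $\Gamma_w=\{0\}$ and $M=5$, so that $\varepsilon=\sqrt{2/\pi}$. By (11) the error exceeds $0.79$. The bound with $D_1$ is below $0.73$, and the bound (6) is about $0.805$.

For other values of $y_1$ the error is unchanged, and both bounds are multiplied by $\exp(y_1^2/(2R))$. The failure thus occurs on an interval of measurements, which has positive probability.

## 5. Conclusion

Under Assumption 1, the error bound for on-line quantization follows from the pathwise inequality (8), applied to a centred test function. This proves the theorem of [1] as stated when $[F]_{Lip}\ge1$, and with the corrected coefficient $D_t^*$ for every value of $[F]_{Lip}$. The same inequality also bounds the error by the distortions of the approximate posteriors that the algorithm quantizes.
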